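# Depth Accelerates Gradient Descent Exponentially in Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations gradient descent needs to solve an $\ell_2$ regression problem with condition number $\kappa$ to accuracy $\epsilon$, when the predictor is a linear neural network $x\mapsto W_N\cdots W_1x$ and the initialization and learning rates are fixed before the data is seen. At depth one the answer is $\Theta(\sqrt\kappa\log\frac1\epsilon)$, with or without momentum. We prove that at every fixed depth $N\ge5$ it is $\Theta(\log\kappa+\log\log\frac1\epsilon)$, provided that no layer is narrower than the input (labels may be padded with zeros). Already at depth two, with auxiliary outputs, a balanced initialization and a geometric learning rate warm-up recover the solution up to a known constant factor in $O(\log\frac\kappa\epsilon)$ iterations. In both cases, training makes the network whiten its own input. The speed-up uses many outputs, quasi-polynomially large initial weights, and learning rates far above the stability threshold. We prove that the first requirement is unavoidable, and that so is the last for the initializations considered.

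## 1 Introduction

Replacing a linear predictor by a product of matrices turns a convex problem into a non-convex one and adds no expressive power. Arora et al. (2018) proposed that it can nevertheless make gradient descent faster, an effect they called *implicit acceleration by overparameterization*. Their evidence was a description of the continuous-time dynamics, together with experiments on $\ell_p$ regression for $p>2$. For the $\ell_2$ loss they observed a mild slowdown, in agreement with Saxe et al. (2014).

Rigorous iteration bounds came with the trajectory analyses of Bartlett et al. (2018) and Arora et al. (2019). The latter proved a linear rate at any depth, given approximate balancedness and a deficiency margin at initialization. Both works assume whitened data. On such data a depth-one model is optimized in one step, so there is nothing to accelerate. The question becomes meaningful when the input covariance has a large condition number $\kappa$. There, the guarantees for wide linear networks match those for linear models: the iteration count scales as $\kappa$ for gradient descent (Du and Hu, 2019; Hu et al., 2020) and as $\sqrt\kappa$ with momentum (Wang et al., 2021). We know of no earlier guarantee, valid for all problems with condition number $\kappa$, in which depth beats the $\sqrt\kappa$ barrier.

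We show that depth beats it by an exponential margin. The algorithm is plain gradient descent, with no momentum, noise or regularizer. Each iteration applies one positive learning rate to all layers, and the layers start at multiples of orthogonal matrices. The multiples and learning rates depend only on the depth, on $\kappa$ and on the desired accuracy $\epsilon$. With five layers, every problem with condition number at most $\kappa$ is solved in $O(\log\kappa+\log\log\frac1\epsilon)$ iterations, and we prove that this is optimal at fixed depth. No alignment between the target and the covariance is assumed, nor any deficiency margin.

The mechanism is as follows. When the initial output is much larger than the labels, gradient descent first tries to shrink it. If the learning rate grows geometrically at a suitable ratio, a group of equal layers then carries out Newton's iteration for an inverse root of the covariance. A few long steps move this information between layers. Eventually the last layer receives whitened features, and it fits the labels in a few iterations.

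This is a result on iteration complexity, and we do not propose it as a practical recipe. The weights are quasi-polynomially large in $\kappa$, and the guarantee tolerates only correspondingly small numerical errors.

Section 2 sets up the problem. Section 3 states and proves the acceleration theorems. Section 4 discusses earlier work, and Section 5 concludes. Appendix A contains the lower bounds, and Appendix B the deferred proofs.

## 2 Gradient Descent over Unwhitened Data

Throughout, $\|\cdot\|$ is the spectral norm. Let $X\in\mathbb R^{d\times m}$ and $Y\in\mathbb R^{d_y\times m}$ hold the instances and labels. Assume $\Sigma:=\frac1mXX^\top$ is invertible, and let $\Phi:=\frac1mYX^\top\Sigma^{-1}$ be the least squares solution. Then
$$L^1(W):=\tfrac1{2m}\|WX-Y\|_F^2=\tfrac12\|(W-\Phi)\Sigma^{1/2}\|_F^2+L^1(\Phi).$$
We call the problem *$\kappa$-conditioned* if
$$\kappa^{-1}I\preceq\Sigma\preceq I\qquad\text{and}\qquad\|\Phi\|\le1 .$$
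The two upper bounds only fix units. Every such pair $(\Sigma,\Phi)$ arises from a dataset: take $X=\sqrt d\,\Sigma^{1/2}$ and $Y=\Phi X$. We measure error by $\|W-\Phi\|$. Error $\epsilon$ implies that the loss is within $d\epsilon^2/2$ of its minimum.

A depth-$N$ linear network has layers $W_j\in\mathbb R^{d_j\times d_{j-1}}$, with $d_0=d$ and $d_N=d_y$. We write $W_{i:j}:=W_j\cdots W_i$, where empty products are identities. The training objective is $L^N(W_1,\dots,W_N):=L^1(W_{1:N})$. Gradient descent updates all layers simultaneously:
$$W_j(t+1)=W_j(t)-\eta_t\,W_{j+1:N}(t)^\top\big(W_{1:N}(t)-\Phi\big)\,\Sigma\,W_{1:j-1}(t)^\top. \tag{1}$$
An initialization and a sequence of learning rates are *oblivious* if they do not depend on $(\Sigma,\Phi)$. They may depend on $\kappa$ and $\epsilon$.

## 3 Acceleration Analysis

Subsection 3.1 introduces our initialization and the two kinds of steps that make up our schedules. Subsection 3.2 proves the main theorem. Subsection 3.3 treats balanced initialization at every depth $N\ge2$, and Subsection 3.4 records a consequence for non-linear networks.

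### 3.1 Newton Steps and Long Steps

**Definition 1.** Suppose $d_j\ge d$ for all $j$. A *scaled orthogonal initialization* with *gains* $g_1,\dots,g_N>0$ sets $W_j(0)=g_jQ_jQ_{j-1}^\top$, where $Q_0=I$ and each $Q_j\in\mathbb R^{d_j\times d}$ has orthonormal columns.

For square layers this says that the $W_j(0)/g_j$ are arbitrary orthogonal matrices. They may be identities, or independent random ones.

We track the layers in the form $W_j=s_jV_j$. The non-zero numbers $s_j$, called *scales*, are a bookkeeping device, and initially $s_j=g_j$. With $s:=\prod_js_j$, the right side of Equation (1) equals $s_j(V_j-h_jG_j)$, where
$$h_j:=\eta_t\frac{s^2}{s_j^2},\qquad G_j:=V_{j+1:N}^\top\big(V_{1:N}-\Phi/s\big)\,\Sigma\,V_{1:j-1}^\top. \tag{2}$$
So a common learning rate acts most strongly on the layers of smallest scale, and the target matters little when $|s|$ is large.

**Definition 2.** Let $J$ be a set of layers with a common scale $s_J$.

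- A *Newton step* on $J$, where $|J|\ge2$ and $n:=2|J|-2$, is an iteration with $\eta_t=s_J^2/((n+1)s^2)$. Afterwards the scale of $J$ is multiplied by $n/(n+1)$. For $j\in J$ this gives
$$V_j\leftarrow V_j+(V_j-G_j)/n .$$
- A *long step* on $J$, with parameters $\beta\in(0,1]$ and $\sigma>0$, is an iteration with $\eta_t=\beta\sigma|s_J|/s^2$. Afterwards the scale of $J$ is set to $-\sigma\operatorname{sign}(s_J)$. For $j\in J$ this gives
$$V_j\leftarrow\beta G_j-(|s_J|/\sigma)V_j .$$

In both cases each layer $l\notin J$ keeps its scale, and $V_l\leftarrow V_l-h_lG_l$. The step is *$\omega$-separated* if $|s|\ge\omega$, if $h_l\le1/\omega$ for all $l\notin J$, and, for a long step, if $|s_J|/\sigma\le1/\omega$.

Both are ordinary iterations of Equation (1) with a positive learning rate. The scales never depend on the data, so any fixed sequence of such steps is an oblivious schedule. Consecutive Newton steps on the same set multiply the learning rate by $(1+1/n)^n\in[\frac94,e)$. They therefore form a geometric warm-up.

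The *idealized dynamics* is obtained by dropping the three terms that separation makes small. It preserves the form
$$\bar V_j=Q_jf_j(\Sigma)Q_{j-1}^\top ,$$
where the *profile* $f_j$ is a function on $[1/\kappa,1]$, initially equal to $1$. Indeed, at such a point and with $\Phi/s$ dropped, $G_j$ becomes
$$\bar G_j=Q_j\,(z_jf_j)(\Sigma)\,Q_{j-1}^\top,\qquad z_j(\lambda):=\lambda\prod_{l\ne j}f_l(\lambda)^2 .$$
Profiles outside $J$ do not change, and for $j\in J$,
$$\text{Newton step: } f_j\leftarrow f_j\Big(1+\frac{1-z_j}n\Big),\qquad\text{long step: } f_j\leftarrow\beta z_jf_j. \tag{3}$$

The first rule is Newton's iteration for an inverse $n$-th root. Its convergence is classical (see Higham, 2008), and we include the short proof.

**Lemma 1.** Suppose the layers in $J$ share a profile $a>0$. Let $\mu:=\lambda\prod_{l\notin J}f_l^2$, and assume $z:=\mu a^n\in[1/\kappa,1]$. Under idealized Newton steps on $J$, the profile $a$ is non-decreasing in time, and after $t$ steps
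$$0\le1-z\le e^{-2^t/\kappa},\qquad 0\le\mu^{-1/n}-a\le\mu^{-1/n}e^{-2^t/\kappa}.$$

*Proof.* A step maps $z$ to $z'=z(1+(1-z)/n)^n$. The AM–GM inequality gives $z'\le1$, and Bernoulli's inequality gives $z'\ge z(2-z)$. Hence $0\le1-z'\le(1-z)^2$, which proves the first bound and shows that $a$ does not decrease. The second bound follows from $a=\mu^{-1/n}z^{1/n}$ and $z\le z^{1/n}\le1$. ∎

### 3.2 Main Theorem

**Theorem 1.** Let $N\ge5$, $\kappa\ge1$ and $0<\epsilon\le\frac12$. There exist gains, positive learning rates, and an integer
$$T\le4\log_2\!\Big(\kappa\ln\frac{25N\kappa^2}{\epsilon}\Big)+24N+31,$$
all depending only on $(N,\kappa,\epsilon)$, with the following property. Take any dimensions with $d_1,\dots,d_N\ge d$, any scaled orthogonal initialization with these gains, and any $\kappa$-conditioned problem. Then gradient descent satisfies
$$\|W_{1:N}(t)-\Phi\|\le\epsilon^{\,1+(t-T)/2}\qquad\text{for all }t\ge T .$$

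The schedule is explicit. It consists of two geometric warm-ups, three long steps, and then a constant learning rate.

#### 3.2.1 On the Rate and the Assumptions

*The rate is optimal at fixed depth.* By Claim 1 in Appendix A, every oblivious initialization and schedule needs
$$T\ge\frac{\ln\big(\frac12(\sqrt\kappa-1)\ln\frac1\epsilon\big)}{\ln(2N)} .$$
For $\kappa\ge4$ this matches Theorem 1 up to constants depending on $N$.

*Depth is responsible for the speed-up.* At depth one, Claim 1 gives $T\ge\frac12(\sqrt\kappa-1)\ln\frac1\epsilon$, even with momentum. Adapting the coefficients to the data, as conjugate gradients does, still leaves a lower bound of order $\min\{d,\sqrt\kappa\}$ (Claim 2).

*Many outputs are necessary.* If $d_y<d$, as in scalar regression, one appends $d-d_y$ zeros to every label. The padded problem is $\kappa$-conditioned, and the first $d_y$ rows of its solution are $\Phi$. Without padding, every depth needs order $\min\{d/d_y,\sqrt\kappa\}$ iterations (Claim 3).

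*Instability is necessary.* Suppose the learning rate never exceeds $S$ divided by the top eigenvalue of the Hessian. From any scaled orthogonal initialization, halving the error can then take order $\kappa^{1/N}/(NS)$ iterations (Claim 4). So at fixed depth, analyses confined to the classical regime $S\le2$ cannot detect the exponential speed-up.

#### 3.2.2 Proof

Set $K:=25N\kappa^2$. We use two lemmas, both proven in Appendix B. The first says that gradient descent follows the idealized dynamics.

**Lemma 2.** Let $N\ge2$. On a $\kappa$-conditioned problem, run $T_0$ steps that are $\omega$-separated from a scaled orthogonal initialization, where $\omega\ge K^{T_0+1}$. Let $\bar V_j(t)$ follow the idealized dynamics, except that after each step the profiles may be altered by at most $\kappa/\omega$ in the uniform norm. Suppose that at all times
$$\prod\nolimits_j\max\{1,\|\bar V_j\|\}\le\kappa. \tag{4}$$
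Then $\|V_j(t)-\bar V_j(t)\|\le K^t/\omega$ for all $j$ and all $t\le T_0$.

The second says that once the last layer sees whitened features and has the smallest scale, convergence is very fast.

**Lemma 3.** Suppose that at some iteration $|s|\ge1$ and $\|V_j-\bar V_j\|\le\delta$ for all $j$, where $K^4/\omega^2\le\delta\le K^{-2}$. Suppose also that the $\bar V_j$ satisfy Equation (4), that $\|\bar V_N\|=1$, and that $\bar V_{1:N-1}=Q_{N-1}\Sigma^{-1/2}$. Continue with fixed scales, and assume $h_N=1$ and $h_j=\omega^{-2}$ for $j<N$. Then after $t$ further iterations,
$$\|V_{1:N}-\Phi/s\|\le4\kappa\,(3K\delta)^t .$$

*Proof of Theorem 1.* Let
$$M:=\big\lceil2\log_2\big(\kappa\ln(K/\epsilon)\big)\big\rceil+12,\qquad\omega:=K^{4M+10}/\epsilon .$$
Then $2^{M/2}\ge\kappa\ln(K/\epsilon)$ and $2^{M/2}\ge4M+10$. Multiplying these gives $2^M\ge\kappa\ln\omega$, that is,
$$e^{-2^M/\kappa}\le1/\omega. \tag{5}$$

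Choose the gains
$$g_1=g_2=g_3=1,\qquad g_4=\omega^5,\qquad g_j=\omega^{12}\ \ (4<j<N),\qquad g_N=\omega^{11}.$$
Let $A:=\{1,2,3\}$. Write $a$ for the common profile of the layers in $A$, and $b$ for the profile of layer $4$. All other layers keep their initial scales and the profile $1$. The first $T_0:=2M+3$ iterations are given in the following table, whose last four columns show the state after each stage.

| Stage | Steps | $\lvert s_A\rvert$ | $\lvert s_4\rvert$ | $a$ | $b$ |
|---|---|---|---|---|---|
| 1 | $M$ Newton steps on $A$ | $\le1$ | $\omega^5$ | $\lambda^{-1/4}$ | $1$ |
| 2 | long step on $A$: $\beta=1$, $\sigma=\omega^9$ | $\omega^9$ | $\omega^5$ | $\lambda^{-1/4}$ | $1$ |
| 3 | long step on $\{4\}$: $\beta=\kappa^{-1/2}$, $\sigma=\omega^{12}$ | $\omega^9$ | $\omega^{12}$ | $\lambda^{-1/4}$ | $(\kappa\lambda)^{-1/2}$ |
| 4 | $M$ Newton steps on $A$ | $\le\omega^9$ | $\omega^{12}$ | $\kappa^{1/4}$ | $(\kappa\lambda)^{-1/2}$ |
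| 5 | long step on $A$: $\beta=\kappa^{-1/12}$, $\sigma=\omega^{12}$ | $\omega^{12}$ | $\omega^{12}$ | $\kappa^{1/6}$ | $(\kappa\lambda)^{-1/2}$ |

Stage 1 computes $\Sigma^{-1/4}$ in the first three layers. Stage 3 uses it to write a multiple of $\Sigma^{-1/2}$ into the fourth layer, and stage 4 resets the first three to a constant profile. Stages 2 and 5 enlarge $s_A$, so that another layer has the smallest scale.

*The profiles.* We apply Equation (3), with $n=4$.

1. In stage 1, $\mu=\lambda$ and initially $z=\lambda\in[1/\kappa,1]$. By Lemma 1 and Equation (5), $a$ ends within $\kappa/\omega$ of $\lambda^{-1/4}$. We replace it by $\lambda^{-1/4}$, as Lemma 2 permits.
2. In stage 2, $z_j=\lambda a^4=1$ for $j\in A$, so $a$ is unchanged.
3. In stage 3, $z_4=\lambda a^6=\lambda^{-1/2}$, so $b$ becomes $(\kappa\lambda)^{-1/2}$.
4. In stage 4, $\mu=\lambda b^2=1/\kappa$ and initially $z=1/(\kappa\lambda)\in[1/\kappa,1]$. As in stage 1, we may replace the final $a$ by $\mu^{-1/4}=\kappa^{1/4}$.
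5. In stage 5, $z_j=1$ for $j\in A$, so $a$ becomes $\kappa^{1/4-1/12}=\kappa^{1/6}$.

At all times $0<a\le\kappa^{1/4}$ and $0<b\le1$, so Equation (4) holds. At the end $a^3b=\lambda^{-1/2}$, and therefore
$$\bar V_{1:N-1}(T_0)=Q_{N-1}\Sigma^{-1/2}.$$

*Separation.* We always have $|s|\ge(4/5)^{3M}\omega^{16}\ge\omega$. In a Newton step, $h_l\le(s_A/s_l)^2$ for $l\notin A$. This is at most $\omega^{-10}$ in stage 1 and at most $\omega^{-4}$ in stage 4. In a long step, $h_l\le\sigma|s_J|/s_l^2$ for $l\notin J$. In stages 2, 3 and 5 this is at most
$$\omega^{9}/\omega^{10},\qquad\omega^{17}/\omega^{18},\qquad\omega^{21}/\omega^{22},$$
respectively. In each of these stages $|s_J|/\sigma\le\omega^{-3}$. So all steps are $\omega$-separated, and Lemma 2 gives
$$\|V_j(T_0)-\bar V_j(T_0)\|\le\delta:=K^{2M+3}/\omega .$$

*The final stage.* Now $|s_j|=\omega^{12}$ for all $j<N$, and $|s_N|=\omega^{11}$. From here on we use the constant learning rate $\omega^{-24(N-1)}$. It gives $h_N=1$, and $h_j=\omega^{-2}$ for $j<N$. Since $\omega\ge K^{4M+10}$, Lemma 3 applies, and $3K\delta\le\omega^{-1/2}$. Using $|s|=\omega^{12N-1}$ and $4\kappa\le\omega$, we get
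$$\|W_{1:N}(T_0+t)-\Phi\|\le|s|\cdot4\kappa\,\omega^{-t/2}\le\omega^{12N-t/2}.$$
Take $T:=T_0+24N+2$, which obeys the stated bound. For $t\ge T$, the error at iteration $t$ is at most $\omega^{-1-(t-T)/2}\le\epsilon^{1+(t-T)/2}$. ∎

Taking $\epsilon=\frac12$ gives a single schedule, with $\ln\omega=O(\ln^2(N\kappa))$, under which the error tends to zero at a linear rate independent of $\kappa$.

### 3.3 Balanced Initialization and Pure Warm-Up

The unequal gains and long steps above serve to fit all outputs exactly. The acceleration itself comes from warm-up. We show this for equal gains, which is an instance of the balanced initialization of Arora et al. (2019). We append $d$ *auxiliary outputs* with label zero, and start the rows belonging to the true labels at zero. The number $d_y$ of true outputs is arbitrary.

**Theorem 2.** Let $N\ge2$, $d_1,\dots,d_{N-1}\ge d$ and $0<\epsilon\le\frac12$. Put
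$$u:=\frac1{2N-1},\qquad c_N:=\frac{u(1-u)^{N-1}}{1-(1-u)^N},\qquad T:=2\Big\lceil3\ln\frac{32N\kappa}{\epsilon}\Big\rceil .$$
Append $d$ zeros to each label of a $\kappa$-conditioned problem. Use a scaled orthogonal initialization with $Q_N=\binom{0}{I_d}$ and with all gains equal to $g$, where $g^N\ge K^{3T+3}/\epsilon$. Run gradient descent with
$$\eta_t=u\,g^{-(2N-2)}\,(1-u)^{-(2N-2)t}.$$
Then the matrix $P$ formed by the first $d_y$ rows of $W_{1:N}(T)$ satisfies $\|c_N^{-1}P-\Phi\|\le\epsilon$.

*Proof.* See Appendix B.3. ∎

For two layers, the learning rate starts at $1/(3g^2)$ and is multiplied by $9/4$ at every iteration, and the network recovers $\frac25\Phi$. Unlike Theorem 1, this theorem concerns the learned predictor and not the training loss, since the auxiliary outputs are not fitted. At depth one, auxiliary outputs and a final rescaling give no improvement (Claim 1).

### 3.4 Non-Linear Features

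Theorem 1 also applies to linear layers placed on top of a non-linear network. Let $\psi_\vartheta(x)\in\mathbb R^d$ be a ReLU network with $k$ layers and no biases. Suppose that its features at $\vartheta_0$, together with the labels, define a $\kappa$-conditioned problem with optimal loss $L_0$. If $d=m$, then $L_0=0$.

**Corollary 1.** Take $W_j(0)$, $\eta_t$ and $T$ from Theorem 1. Train all parameters of $x\mapsto W_{1:N}\psi_\vartheta(x)$, starting from $\Gamma\vartheta_0$ and $\Gamma^{-k/N}W_j(0)$, with learning rates $\Gamma^{-2k/N}\eta_t$. For all large enough $\Gamma$, the loss at iteration $T$ is at most $L_0+d\epsilon^2$.

*Proof.* Pass to the variables $\vartheta/\Gamma$ and $\Gamma^{k/N}W_j$. By homogeneity the loss function is unchanged. The linear layers now have learning rate $\eta_t$, and $\vartheta$ has learning rate $\Gamma^{-2-2k/N}\eta_t$. The back-propagated gradient in $\vartheta$ is locally bounded, and the gradients in the $W_j$ are continuous. So as $\Gamma\to\infty$, the first $T$ iterates converge to those obtained with $\vartheta$ fixed at $\vartheta_0$. By Theorem 1, their final loss is at most $L_0+d\epsilon^2/2$. ∎

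The non-linear features barely move here. All of the speed-up comes from the added linear layers.

## 4 Related Work

Most analyses of linear networks aim to show that non-convexity does no harm. Besides the works in Section 1, Nguegnang et al. (2024) prove convergence to critical points on unwhitened data. The reduction of commuting layers to scalar recursions, which we use in the idealized dynamics, goes back to Saxe et al. (2014) and Bartlett et al. (2018). There it requires a target aligned with the initialization. We avoid this requirement by making the target negligible until the last stage.

On the benefits of depth, the closest work is Arora et al. (2018), which raised the question and described depth as a preconditioner. Tarmoun et al. (2021) show that imbalance speeds up gradient flow for two layers. Watanabe et al. (2026) show that depth improves the scaling of training time on a class of difficult tasks. Our separation is in discrete iterations, holds uniformly over all $\kappa$-conditioned problems, is exponential, and has a matching lower bound.

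Learning rate schedules alone attain the rate $\sqrt\kappa\log\frac1\epsilon$ on quadratics (Young, 1953; Agarwal et al., 2021). Long steps also help on general smooth convex functions (Grimmer, 2024; Altschuler and Parrilo, 2025). In neural networks, large learning rates and warm-up have been observed to reduce curvature (Lewkowycz et al., 2020; Kalra and Barkeshli, 2024). Ghosh et al. (2025) study deep linear networks beyond the edge of stability, and Li and Arora (2020) study exponentially growing learning rates for normalized networks.

Newton's iteration for matrix roots, and its sensitivity to non-commuting errors, are classical (Higham, 2008). Transformers can implement a Newton iteration in their forward pass (Fu et al., 2024). Abbe and Sandon (2020) design non-linear networks whose training emulates arbitrary efficient learning algorithms. Here Newton's iteration arises in the training of a standard fully-connected linear network. Claims 1–3 adapt the polynomial and resisting-oracle arguments of Nemirovski and Yudin (1983) and Nesterov (2004).

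## 5 Conclusion

Redundant linear layers reduce the iteration complexity of gradient descent on $\ell_2$ regression from $\Theta(\sqrt\kappa\log\frac1\epsilon)$ to $\Theta(\log\kappa+\log\log\frac1\epsilon)$. The whitening that earlier trajectory analyses assumed can be performed by training itself, with hyperparameters chosen in advance.

Several questions are not settled here. We do not know whether Theorem 1 holds at depths two to four, where we have only Theorem 2. We do not know whether polynomially large gains suffice, or whether stable learning rates can attain the order $\kappa^{1/N}$ that Claim 4 allows. Our proofs use orthogonality of the initial layers, and do not cover independent Gaussian initialization.

# Appendix

## A Limits of Acceleration

We begin with the lower bound for oblivious hyperparameters. It allows arbitrary widths and an arbitrary initialization.

**Claim 1.** Let $\kappa>1$ and $0<\epsilon<1$, and set $D:=\frac12(\sqrt\kappa-1)\ln\frac1\epsilon$. Suppose an oblivious initialization and schedule achieve $\|W_{1:N}(T)-\Phi\|\le\epsilon$ on every $\kappa$-conditioned problem. Then $(2N)^T\ge D$, and if $N=1$ then $T\ge D$. The same holds with oblivious momentum coefficients, with auxiliary outputs, and if the final predictor is multiplied by a fixed constant.

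*Proof.* Take $\Sigma=\lambda I$ and $\Phi=\pm e_1e_1^\top$. The entries of the layers at iteration $t$ are polynomials in $\lambda$. Let $k_t$ be the largest degree up to that iteration. Then $k_0=0$ and $k_{t+1}\le(2N-1)k_t+1$. So the entries of $W_{1:N}(T)$ have degree at most $(2N)^T$, and at most $T$ when $N=1$.

Let $p(\lambda)$ be half the difference between the $(1,1)$ entries of the final predictors for the two signs. At $\lambda=0$ the two runs coincide, so $p(0)=0$. By assumption $|1-p|\le\epsilon$ on $[1/\kappa,1]$.

A polynomial of degree $k$ that is bounded by $1$ on $[-1,1]$ is bounded at any $x>1$ by the Chebyshev polynomial of degree $k$ (Rivlin, 1974), and hence by $(x+\sqrt{x^2-1})^k$. Apply this to $(1-p)/\epsilon$ after an affine change of variable, with $x=(\kappa+1)/(\kappa-1)$ and $k=\deg p$. We obtain
$$1\le\epsilon\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^k\le\epsilon\,e^{2k/(\sqrt\kappa-1)} .$$
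Thus $k\ge D$. ∎

The next two claims use the standard chain example. For $T\ge1$, let $C$ be the $2T\times2T$ tridiagonal matrix with $\frac12$ on the diagonal and $-\frac14$ next to it. Its eigenvalues are $\sin^2\frac{i\pi}{2(2T+1)}$, $i=1,\dots,2T$. They lie in $[1/\kappa,1]$ whenever $2T+1\le\sqrt\kappa$. Let $\phi$ be the unit vector proportional to $(2T,2T-1,\dots,1)$. Then
$$C\phi\in\mathbb Re_1,\qquad\sum_{i>T}\phi_i^2=\frac{T+1}{2(4T+1)}\ge\frac18. \tag{6}$$

**Claim 2.** Let $N=1$, and fix any $W(0)$. Consider any method, possibly adaptive, in which $W(t)-W(0)$ is a linear combination of the gradients at $W(0),\dots,W(t-1)$. If $2\le2T\le\min\{d,\sqrt\kappa-1\}$, then $\|W(T)-\Phi\|\ge\frac13$ on some $\kappa$-conditioned problem.

*Proof.* Let $\Sigma=C\oplus I$, and pad $\phi$ with zeros. By induction, $W(T)-\Phi=(W(0)-\Phi)\,q(\Sigma)$ for some polynomial $q$ of degree at most $T$ with $q(0)=1$. By Equation (6), $q(\Sigma)\phi$ agrees with $\phi$ beyond coordinate $T$. So $\|q(\Sigma)\phi\|\ge\frac13$ for every such $q$.

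Take $\Phi=e_1\tilde\phi^\top$, where $\tilde\phi$ is defined in an orthonormal eigenbasis of $\Sigma$. Its coordinates have the same magnitudes as those of $\phi$, and signs opposite to those of the first row of $W(0)$. In this basis, the first row of $W(0)-\Phi$ dominates $\phi$ coordinatewise in absolute value. Hence the first row of $W(T)-\Phi$ has norm at least $\|q(\Sigma)\phi\|\ge\frac13$. ∎

**Claim 3.** Fix any depth, any widths, and any oblivious initialization and schedule. If $3\le2T+1\le\sqrt\kappa$ and $(T+1)d_y+2T\le d$, then $\|W_{1:N}(T)-\Phi\|\ge\frac13$ on some $\kappa$-conditioned problem.

*Proof.* Let $\Sigma=I+U(C-I)U^\top$ and $\Phi=e_1(U\phi)^\top$, where $U$ has orthonormal columns $v_1,\dots,v_{2T}$ that are yet to be chosen. By Equation (6), $\Phi\Sigma$ depends only on $v_1$. If $W_{1:N}(t)v_i=0$ for all $i>t$, then $W_{1:N}(t)\Sigma$ depends on $U$ only through $v_1,\dots,v_{t+1}$, because $C$ is tridiagonal. In that case these vectors determine the next iterate.

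We may therefore choose the columns in order. For $t=0,\dots,T-1$, take $v_{t+1}$ orthogonal to the earlier columns and to the rows of $W_{1:N}(0),\dots,W_{1:N}(t)$. Take the remaining $T$ columns orthogonal to the earlier ones and to the rows of $W_{1:N}(0),\dots,W_{1:N}(T)$. The bound on $d$ leaves room for these choices. Then $W_{1:N}(T)v_i=0$ for all $i>T$, and Equation (6) gives the result. ∎

**Claim 4.** Let $d\ge N+1$. There is a $\kappa$-conditioned problem on which the following holds for every scaled orthogonal initialization. Suppose $\eta_t\ge0$ and $\eta_t\,\lambda_{\max}(\nabla^2L^N)\le S$ at every iteration $t<T$, and that $T\le\kappa^{1/N}/(8NS)$. Then
$$\|W_{1:N}(T)-\Phi\|\ge\tfrac12\|W_{1:N}(0)-\Phi\| .$$

*Proof.* Put $\Lambda:=\kappa^{1/N}$. Take $\Phi=0$, and let $\Sigma$ have the eigenvalues $\lambda_i=\Lambda^{-i}$ for $i=0,\dots,N$, with any remaining eigenvalues equal to $1$. Since $\Phi=0$, the form $W_j=g_jQ_jf_j(\Sigma)Q_{j-1}^\top$ is preserved exactly. An iteration multiplies $f_j$ by $1-\eta_tB_jF_j$, where
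$$B_j(\lambda):=\prod_{l>j}g_l^2f_l(\lambda)^2,\qquad F_j(\lambda):=\lambda\prod_{l<j}g_l^2f_l(\lambda)^2 .$$
The diagonal block of the Hessian that belongs to layer $j$ has top eigenvalue $\|W_{j+1:N}\|^2\|W_{1:j-1}\Sigma^{1/2}\|^2$. Hence $\eta_tB_j(\lambda)F_j(\lambda')\le S$ for every pair of eigenvalues $\lambda,\lambda'$.

We show by induction on $t\le T$ that
$$1-4St/\Lambda\le f_j(\lambda_i)\le1\qquad\text{whenever }i\ge j .$$
The left side is at least $1-\frac1{2N}$. So under the hypothesis, $\prod_{l<j}f_l(\lambda_i)^2\in[\frac14,1]$ for all $i\ge j-1$. For $i\ge j$ it follows that
$$0\le\eta_tB_j(\lambda_i)F_j(\lambda_i)\le S\,\frac{F_j(\lambda_i)}{F_j(\lambda_{j-1})}\le\frac{4S}\Lambda ,$$
which completes the induction. At iteration $T$ we thus have $\prod_jf_j(\lambda_N)\ge(1-\frac1{2N})^N\ge\frac12$. Since $\|W_{1:N}(0)\|=\prod_jg_j$, the claim follows. ∎

## B Deferred Proofs

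We first collect some elementary bounds. Suppose Equation (4) holds and $\|V_j-\bar V_j\|\le\delta\le1/N$ for all $j$. Then
$$\prod\nolimits_j\max\{1,\|V_j\|,\|\bar V_j\|\}\le\kappa(1+1/N)^N\le3\kappa .$$
Replacing one factor at a time gives the following two facts. Transposes, and extra fixed factors of norm at most one such as $\Sigma$, are allowed in both.

- **(P1)** A product in which each $V_j$ occurs at most once has norm at most $3\kappa$. It differs from the corresponding product of the $\bar V_j$ by at most $3N\kappa\delta$.
- **(P2)** A product in which each $V_j$ occurs at most twice has norm at most $9\kappa^2$. It differs from the corresponding product of the $\bar V_j$ by at most $18N\kappa^2\delta$.

Both differences are at most $K\delta$. For products that do not involve $V_N$, no assumption on $V_N$ is needed.

### B.1 Proof of Lemma 2

The bound holds at $t=0$. Assume it holds at some $t<T_0$, and set $\delta:=K^t/\omega$, so that $1/\omega\le\delta\le1/N$.

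Since $\|\Phi/s\|\le1/\omega$, (P1) shows that the part of $G_j$ containing $\Phi$ has norm at most $3\kappa/\omega$. Applying (P2) to the rest gives
$$\|G_j\|\le12\kappa^2,\qquad\|G_j-\bar G_j\|\le(18N+3)\kappa^2\delta .$$
After the step, the distance between $V_j$ and its idealized update is at most:

- $\delta+12\kappa^2/\omega\le13\kappa^2\delta$, if $j\notin J$;
- $\frac32\delta+\frac12(18N+3)\kappa^2\delta$, if $j\in J$ and the step is a Newton step (as $n\ge2$);
- $(18N+3)\kappa^2\delta+3\kappa/\omega\le(18N+6)\kappa^2\delta$, if $j\in J$ and the step is a long step.

Altering the profiles adds at most $\kappa/\omega\le\kappa^2\delta$. In every case the total is at most $(18N+7)\kappa^2\delta\le K\delta$. ∎

The same induction tolerates an extra error of norm $1/\omega$ in each $V_j$, both at initialization and after each of the $T_0$ steps. In particular, Theorem 1 holds on an open set of initializations.

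### B.2 Proof of Lemma 3

Count iterations from the given one. Write $F:=V_{1:N-1}$, $\bar F:=\bar V_{1:N-1}$, $E:=V_NF-\Phi/s$ and $e_t:=\|E(t)\|$. We prove by induction that
$$e_t\le4\kappa(3K\delta)^t,\qquad\|V_j(t)-\bar V_j\|\le2\delta\quad(j<N).$$
At $t=0$ this follows from (P1) and $\|\Phi/s\|\le1$. Note that $2\delta\le1/N$ and $3K\delta\le\frac12$.

Assume the statement up to iteration $t$. Then $\sum_{i\le t}e_i\le8\kappa$. Since $G_N=E\Sigma F^\top$ and $\|F\|\le3\kappa$, we have
$$\|V_N(i)\|\le2+24\kappa^2\le K\qquad\text{for }i\le t+1 .$$
For $j<N$ and $i\le t$, (P1) now gives $\|G_j(i)\|\le3\kappa Ke_i$. So up to iteration $t+1$, layer $j$ moves by at most $24\kappa^2K/\omega^2\le\delta$ in total. This proves the second assertion at $t+1$.

Replacing one factor at a time also gives
$$\|F(t+1)-F(t)\|\le3N\kappa\cdot3\kappa Ke_t/\omega^2\le K^2e_t/\omega^2 .$$
From $V_N(t+1)=V_N(t)-E(t)\Sigma F(t)^\top$ we obtain
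$$E(t+1)=E(t)\big(I-\Sigma F(t)^\top F(t)\big)+V_N(t+1)\big(F(t+1)-F(t)\big).$$
Because $\Sigma\bar F^\top\bar F=I$, (P2) gives $\|I-\Sigma F(t)^\top F(t)\|\le2K\delta$. Therefore
$$e_{t+1}\le(2K\delta+K^3/\omega^2)\,e_t\le3K\delta\,e_t ,$$
which completes the induction. ∎

### B.3 Proof of Theorem 2

*Tracking the layers.* The learning rates are those of $T$ Newton steps on $J=\{1,\dots,N\}$, with $n=2N-2$ and $u=1/(n+1)$. The common scale at iteration $t$ is $g(1-u)^t$. Let
$$\omega:=K^{2T+3}/\epsilon,\qquad\delta:=K^T/\omega .$$
Since $(1-u)^{-N}=(1+1/n)^N\le e$, we have $s\ge g^Ne^{-T}\ge\omega$ throughout. So the steps are $\omega$-separated.

Let $a_t$ be the common idealized profile, and let $z_t:=\lambda a_t^n$. By Lemma 1, $1\le a_t\le\kappa^{1/n}$, so Equation (4) holds. Lemma 2 then gives $\|V_j(t)-\bar V_j(t)\|\le\delta$ for all $t\le T$.

*The rows of the true labels.* Write $F_t:=V_{1:N-1}(t)$ and $\bar F_t:=Q_{N-1}a_t^{N-1}(\Sigma)$. Let $Z_t$ consist of the first $d_y$ rows of $sV_N$ at iteration $t$. Then $Z_0=0$ and $P=Z_TF_T$. Each step multiplies $s$ by $(1-u)^N$ and replaces $V_N$ by $(V_N-uG_N)/(1-u)$. Hence
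$$Z_{t+1}=(1-u)^{N-1}\Big[Z_t\big(I-uF_t\Sigma F_t^\top\big)+u\,\Phi\Sigma F_t^\top\Big]. \tag{7}$$

Let $\bar Z_t$ solve Equation (7) with $\bar F_t$ in place of $F_t$, starting from zero. Using $a_{t+1}=a_t(1-uz_t)/(1-u)$, induction gives
$$\bar Z_t=\Phi\,\big(\varphi_t/a_t^{N-1}\big)(\Sigma)\,Q_{N-1}^\top,$$
where the scalar functions $\varphi_t$ obey
$$\varphi_0=0,\qquad\varphi_{t+1}=\Psi(\varphi_t,z_t),\qquad\Psi(\varphi,z):=(1-uz)^{N-1}\big((1-uz)\varphi+uz\big).$$
The map $\Psi$ sends $[0,1]^2$ into $[0,1]$. Thus $\|\bar Z_t\|\le1$, and $\bar Z_T\bar F_T=\Phi\,\varphi_T(\Sigma)$.

Since $z_t\le1$, (P2) gives $0\preceq F_t\Sigma F_t^\top\preceq(1+K\delta)I\preceq2I$. So $\|I-uF_t\Sigma F_t^\top\|\le1$. Subtracting the two recursions and using (P1), (P2) and $u\le\frac13$, we get
$$\|Z_{t+1}-\bar Z_{t+1}\|\le\|Z_t-\bar Z_t\|+K\delta .$$
Consequently
$$\|P-\Phi\,\varphi_T(\Sigma)\|\le3\kappa\,TK\delta+K\delta\le TK^2\delta=\frac{T\epsilon}{K^{T+1}}\le\frac\epsilon{8N}. \tag{8}$$

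*The scalar recursion.* On $[0,1]^2$ we have $|\partial_z\Psi|\le Nu\le1$. The map $\Psi(\cdot,1)$ is affine, with fixed point $c_N$ and slope $(1-u)^N\le e^{-1/2}<\frac23$. Therefore
$$|\varphi_{t+1}-c_N|\le\tfrac23|\varphi_t-c_N|+(1-z_t).$$
For $t\ge T/2$, Lemma 1 gives $1-z_t\le e^{-2^{T/2}/\kappa}\le\kappa\,2^{-T/2}$. Iterating from $T/2$ to $T$, we find that uniformly in $\lambda$,
$$|\varphi_T-c_N|\le(2/3)^{T/2}+3\kappa\,2^{-T/2}\le4\kappa\,(2/3)^{T/2}\le\frac\epsilon{8N}. \tag{9}$$

Equations (8) and (9) give $\|P-c_N\Phi\|\le\epsilon/(4N)$. Finally $c_N\ge u(1-u)^{N-1}\ge1/(4N)$, so $\|c_N^{-1}P-\Phi\|\le\epsilon$. ∎
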